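# A Short Proof of the Regret Bound for Learning to Select-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms must decide which items to show each user, and in what order. Wang, Dong, Jin, Zhan and Zhou (2024) proposed Upper Confidence Ranking for this task. They stated a regret bound of $\tilde O(d\sqrt{NKT})$ for displaying $K$ of $N$ items over $T$ rounds with $d$-dimensional contexts. We give a short, self-contained proof for the same algorithm and confidence parameter, with the same leading term, including its constant. Two one-variable arguments replace the matrix Bernstein inequality and the topological lemma in the original analysis. The printed initialization condition omits a factor $N/K$, and we show that the theorem as printed fails for every algorithm. We prove it with its initialization terms repaired.

## 1. Introduction

A shopping or streaming platform can display only a few items at a time. The response to an item depends on the user and on the item's position, and it must be learned while users are being served. Wang et al. (2024) give each item its own generalized linear response model. Their algorithm, Upper Confidence Ranking (UCR), fits these models by maximum likelihood and displays the list with the best optimistic score. Its regret is polynomial in $N$ and $K$, although there are exponentially many lists.

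The difficulty in the analysis is that the estimator is neither regularized nor constrained, while the curvature of the likelihood is controlled only near the true parameter. The original proof imports five results:

- the matrix Bernstein inequality, whose standard proof uses Lieb's concavity theorem;
- a lemma of Chen et al. (1999) on images of balls under injective maps;
- three results of Abbasi-Yadkori et al. (2011).

It proves that the estimator is consistent, and then makes a second pass to obtain its rate.

We keep the usual outline of initialization, estimation and optimism, but carry it out with much less. The paper makes three contributions.

- **Initialization.** The scalar inequality $h'\ge -h$ replaces matrix Bernstein and the accompanying variance computation.
- **Estimation.** The sign of one directional derivative gives existence, consistency and the error bound together. The rest of the proof is one Gaussian integral and one telescoping sum, both written out. Beyond elementary calculus and probability, we quote only Ville's inequality.
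- **The statement.** We identify the repairs that the printed theorem needs and give counterexamples to the unrepaired version. The $\sqrt T$ term is unchanged.

### 1.1 Related Works

Ranking bandits have been studied under cascade models (Kveton et al., 2015), position-based models (Lagrée et al., 2016) and generalized linear models (Shidani et al., 2022). We know of no proof of the UCR bound other than that of Wang et al. (2024).

Their proof adapts the analysis of generalized linear bandits by Li et al. (2017), in which Kveton et al. (2020) repaired a gap concerning adaptively chosen features. These three papers are the closest to ours. Filippi et al. (2010) and Lee et al. (2024) work with a known bounded parameter set, and their results concern different algorithms.

Our tools have precedents, and our contribution is the short proof assembled from them. The trace exponential potential is due to Ahlswede and Winter (2002). Lemma 3 is a matrix Chernoff bound of the kind in Tropp (2012). Its key inequality also follows from the Golden–Thompson inequality; we instead bound a second derivative, in the spirit of Nesterov (2007).

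Localization by convexity is classical in statistics; see Chardon et al. (2024, Lemma 3) for a recent statement. Using a derivative instead of function values saves a factor of two, which lets us keep the original confidence parameter. The Gaussian integral is the method of mixtures (de la Peña et al., 2004), and both it and the determinant argument follow Abbasi-Yadkori et al. (2011). The modified link in Corollary 2 is a variant of a device in Hung et al. (2020).

## 2. Problem Setup

There are $N\ge2$ items and $K\le N$ positions. A *list* is an injective map $q:[K]\to[N]$. In round $t\in[T]$, a context $X_t\in\mathbb R^d$ is drawn from a fixed distribution, independently of the past. The agent displays a list $q_t$ and observes an outcome $Y_{t,j}$ for each displayed item $j$.

Put $D=d+1$ and $z(x,k)=(k/K-1/2,\,x)\in\mathbb R^D$. Let $z_{t,j}=z(X_t,k)$ if $q_t(k)=j$, and $z_{t,j}=0$ if $j$ is not displayed. We write $\|u\|_V^2=u^\top Vu$.

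**Assumption 1 (Context Variation).** We have $\|X_t\|\le\sqrt3/2$ and $\mathbb E[X_tX_t^\top]\succeq c_1I$, where $c_1=\min\{1/(2K),c_x\}$ and $c_x>0$.

Thus every feature has norm at most one. Define
$$
\Gamma=\frac1K\sum_{k=1}^K\mathbb E\big[z(X_t,k)z(X_t,k)^\top\big],
\qquad
\lambda=\frac KN\min\{c_1,\lambda_{\min}(\Gamma)\}.
$$
For a uniformly random list,
$$
\mathbb E[z_{t,j}z_{t,j}^\top]=\tfrac KN\,\Gamma\succeq\lambda I. \tag{1}
$$
If $K\ge2$ or $\mathbb EX_t=0$, then $Kc_1/(6N)\le\lambda\le Kc_1/N$ by Lemma 9. In the remaining case we require $\lambda>0$, since otherwise the matrices that UCR inverts are almost surely singular.

### 2.1 User Satisfaction Model

Item $j$ has an unknown parameter $\theta_j\in\mathbb R^D$. Its mean outcome in position $k$ is
$$
\mu_j(x,k)=A'\big(\theta_j^\top z(x,k)\big),
$$
where $A$ is known. Let $\epsilon_{t,j}=Y_{t,j}-A'(\theta_j^\top z_{t,j})$ for displayed items, and $\epsilon_{t,j}=0$ otherwise. Let $\mathcal F_t$ be generated by the first $t-1$ rounds together with $X_t$ and $q_t$.

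### 2.2 Reward and Outcome Structure

For known functions $H,g_1,\dots,g_K$, set $F(y)=H(\sum_kg_k(y_k))$. The reward of a list and the cumulative regret are
$$
r(x,q)=F\big((\mu_{q(k)}(x,k))_{k\in[K]}\big),
\qquad
R_T=\sum_{t=1}^T\Big[\max_q r(X_t,q)-r(X_t,q_t)\Big].
$$

**Assumption 2 (Regularity of Outcomes).**

(a) Outcomes lie in $[0,R_0]$. For some $\sigma>0$ and all real $s$, we have $\mathbb E[e^{s\epsilon_{t,j}}\mid\mathcal F_t]\le e^{s^2\sigma^2/2}$.

(b) The functions $A',H,g_1,\dots,g_K$ are nondecreasing.

(c) $A''$ is continuous and at most $M_1$. For each $j$, we have $A''(\theta^\top z)\ge\kappa>0$ whenever $\|z\|\le1$ and $\|\theta-\theta_j\|\le1$.

(d) On nonnegative arguments, $F$ is $c_k'$-Lipschitz in coordinate $k$. We put $\bar c=\max_kc_k'$.

Let $\bar R$ bound the regret of a single round. The value $\bar R=R_0\sum_kc_k'$ always works. When list rewards lie in $[0,R_0]$, as they do for click-through rates, we may take $\bar R=R_0$.

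## 3. Upper Confidence Ranking

We recall the algorithm of Wang et al. (2024). In rounds $t<T_0$ it displays independent, uniformly random lists. In each later round it computes, for every item,
$$
V_{t,j}=\sum_{\tau<t}z_{\tau,j}z_{\tau,j}^\top,
\qquad
\hat\theta_{t,j}=\arg\max_{\theta\in\mathbb R^D}\mathcal L_{t,j}(\theta),
$$
where
$$
\mathcal L_{t,j}(\theta)=\sum_{\tau<t:\ j\text{ displayed}}\big[Y_{\tau,j}\,\theta^\top z_{\tau,j}-A(\theta^\top z_{\tau,j})\big].
$$
The optimistic mean of item $j$ in position $k$ is
$$
U_{t,j}(k)=A'\big(\hat\theta_{t,j}^\top z+\xi\|z\|_{V_{t,j}^{-1}}\big),\qquad z=z(X_t,k).
$$
UCR displays a list maximizing the score $F((U_{t,q(k)}(k))_{k\in[K]})$, which it finds by maximum weight bipartite matching. If an estimate or an inverse does not exist, any list may be displayed.

Given $\delta\in(0,1)$, we use the original confidence parameter:
$$
L=(d+1)\log(1+2T/d)+\log(1/\delta),
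\qquad
\xi=\frac\sigma\kappa\sqrt{3(L+\log2)}.
$$

## 4. Main Result on Cumulative Regret

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose*
$$
T\ge T_0\ge\frac1\lambda\max\Big\{32\log\frac{2N(d+1)}\delta,\ \frac{6\sigma^2}{\kappa^2}L\Big\}. \tag{2}
$$
*With probability at least $1-\delta$, every estimate and inverse used by UCR exists, and*
$$
R_T\le\bar R\,T_0+\frac{5\sigma}\kappa\,M_1\,\bar c\;d\sqrt{NKT}\,\log\frac T{d\delta}. \tag{3}
$$

Wang et al. print (3) with $R_0$ in place of $\bar R$, under the condition
$$
T_0\ge\frac1{c_1}\max\Big\{\Big(\frac{16}3+\frac{32(K+N)^2}{N^2}\Big)\log\frac{2(d+1)}\delta,\ \frac{6\sigma^2}{\kappa^2}L\Big\}. \tag{4}
$$
Apart from a smaller numerical constant in (2), there are three differences.

1. Their proof uses $c_1$ as a lower bound on the eigenvalues of the matrix in (1). This drops the factor $K/N$ and can overestimate $\lambda_{\min}(\Gamma)$. We use the valid bound $\lambda$.
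2. Initialization must succeed for all items, which puts $N$ inside the first logarithm.
3. $R_0$ bounds one outcome, whereas the regret of a round concerns a whole list.

Appendix C explains why these repairs are needed. In particular, under (4) the printed bound fails for every algorithm, even when $\bar R=R_0$.

The proof also shows that the second entry of (2) serves only to keep the estimator where the curvature is controlled. Define *clipped UCR* by replacing $A$, in the likelihood only, with the function $\bar A$ satisfying
$$
\bar A''=\max\{A'',\kappa\},\qquad \bar A(0)=A(0),\qquad \bar A'(0)=A'(0).
$$

**Corollary 2.** *Let Assumptions 1 and 2 hold, and suppose $K\ge2$ or $\mathbb EX_t=0$. For a suitable $T_0$, with probability at least $1-\delta$,*
$$
R_T=\tilde O\Big(\frac{\bar RN}{Kc_1}\Big(1+\frac{\sigma^2d}{\kappa^2}\Big)+\frac\sigma\kappa M_1\bar c\,d\sqrt{NKT}\Big).
$$
*For clipped UCR, Theorem 1 holds without the second entry of the maximum in (2), and the term $\sigma^2d/\kappa^2$ above can be deleted.*

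The asymptotic form printed by Wang et al. has lower-order terms $(K+N)^2/c_1+\sigma d/(c_1\kappa^2)$, obtained from (4). Treating $\bar R$ and $\sigma$ as constants, Corollary 2 gives these terms for UCR when $\sigma^2d/\kappa^2\le KN$ or $N=O(K)$, and for clipped UCR in every range. For unclipped UCR in the remaining range, we prove only the version with the factor $N/K$ restored.

### 4.1 Proof sketch of Theorem 1

There are three steps: (i) initialization makes every $V_{t,j}$ large; (ii) the estimation error is then bounded by the noise; (iii) optimism converts this into a regret bound. Complete proofs are in Appendix A.

For step (i), we show that each random round shrinks $\mathbb E\operatorname{tr}e^{-V_{t,j}}$ by a fixed factor.

**Lemma 3.** *If $\lambda T_0\ge32\log(2ND/\delta)$, then with probability at least $1-\delta/3$ we have $V_{t,j}\succeq\frac12\lambda T_0I$ for all $j$ and all $t\ge T_0$.*

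Step (ii) separates into a deterministic statement and a martingale bound. Let
$$
S_{t,j}=\sum_{\tau<t}\epsilon_{\tau,j}z_{\tau,j}.
$$

**Proposition 4.** *If $V_{t,j}\succ0$ and $\|S_{t,j}\|^2_{V_{t,j}^{-1}}<\kappa^2\lambda_{\min}(V_{t,j})$, then $\hat\theta_{t,j}$ exists, is unique, and satisfies*
$$
b_{t,j}:=\|\hat\theta_{t,j}-\theta_j\|_{V_{t,j}}\le\kappa^{-1}\|S_{t,j}\|_{V_{t,j}^{-1}}.
$$

**Lemma 5.** *The nonnegative random variable*
$$
m_j=\frac12\max_{1\le t\le T}\Big\{\sigma^{-2}\|S_{t,j}\|^2_{(I+V_{t,j})^{-1}}-\log\det(I+V_{t,j})\Big\}
$$
*satisfies $\mathbb P(m_j\ge s)\le e^{-s}$ for every $s\ge0$.*

Step (iii) is deterministic. Put $w_{t,j}=\|z_{t,j}\|_{V_{t,j}^{-1}}$ and $\rho=33/32$. Sums over $t,j$ range over $T_0\le t\le T$ and $j\in[N]$.

**Lemma 6.** *If $V_{t,j}\succeq32I$ and $b_{t,j}\le\xi$ for all such $t,j$, then*
$$
R_T\le\bar RT_0+M_1\bar c\sum_{t,j}(\xi+b_{t,j})w_{t,j},
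\qquad
\sum_{t,j}w_{t,j}\le\sqrt{\rho DNKT\log\frac T{32D}}.
$$

Together these give (3) with $\frac{10}3(d+1)$ in place of $5d$, for every $d$. This is at most $5d$ when $d\ge2$. Appendix B lowers the constant from $20/3$ to $5$ when $d=1$.

## A. Omitted Technical Proofs

### A.1 Proof of Theorem 1

Since $N,D\ge2$, condition (2) gives $\lambda T_0\ge32\log8>64$. We have $\lambda\le1/(2N)$ by definition, and $\lambda\le1/D$ because $\operatorname{tr}\Gamma\le1$. Hence $T\ge128N$ and $T\ge64D$.

By Lemmas 3 and 5, with probability at least $1-2\delta/3$, for all $j$ and $t\ge T_0$,
$$
V_{t,j}\succeq\max\{32,\ 3\sigma^2L/\kappa^2\}\,I,
\qquad
m_j\le\log(3N/\delta). \tag{5}
$$
Work on this event and drop the indices $t,j$ from $V$ and $S$.

Both $\log\det(I+V)$ and $2\log(3N)$ are at most $D\log(1+2T/d)$. For the first, apply AM–GM to the eigenvalues and use $\operatorname{tr}V\le T$. For the second, Bernoulli's inequality gives $(1+2T/d)^{D/2}\ge T\ge3N$. Since $I+V\preceq\rho V$,
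$$
\|S\|^2_{V^{-1}}\le\rho\sigma^2\big(\log\det(I+V)+2m_j\big)\le2\rho\sigma^2L\le\tfrac94\sigma^2L. \tag{6}
$$
By (5), this is less than $\kappa^2\lambda_{\min}(V)$. Proposition 4 therefore gives $b_{t,j}\le\frac{3\sigma}{2\kappa}\sqrt L\le\xi$, and Lemma 6 yields
$$
R_T-\bar RT_0\le\Big(\sqrt3+\frac32\Big)\sqrt\rho\;\frac\sigma\kappa M_1\bar c\,\sqrt{DNKT\,(L+\log2)\log\frac T{32D}}.
$$

Put $\ell=\log(T/(d\delta))$. As $T\ge d$,
$$
L+\log2\le D(\ell+\log6),
\qquad
\log\frac T{32D}\le\ell-\log6. \tag{7}
$$
The product of the right sides is at most $D\ell^2$, and $(\sqrt3+\frac32)\sqrt\rho<\frac{10}3$. Thus
$$
R_T\le\bar RT_0+\frac{10}3(d+1)\,\frac\sigma\kappa M_1\bar c\sqrt{NKT}\,\ell .
$$
This proves (3) for $d\ge2$. The constant for $d=1$ is obtained in Appendix B. ∎

### A.2 Proof of Lemma 3

Fix a symmetric matrix $V$ and a vector $z$ with $\|z\|\le1$. Put $W_s=\exp(-V-szz^\top)$ and $h(s)=z^\top W_sz$. Differentiating the exponential (Lemma 8) gives
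$$
(\operatorname{tr}W_s)'=-h(s),
\qquad
h'(s)=-\int_0^1(z^\top W_s^{a}z)(z^\top W_s^{1-a}z)\,da .
$$
For $0<a<1$, Hölder's inequality in an eigenbasis of $W_s$ gives
$$
z^\top W_s^az\le h(s)^a\|z\|^{2(1-a)}\le h(s)^a .
$$
Hence $h'\ge-h$, so $h(s)\ge e^{-s}h(0)$. Integrating over $[0,1]$ and using $1-e^{-1}\ge5/8$, we obtain
$$
\operatorname{tr}e^{-V-zz^\top}\le\operatorname{tr}e^{-V}-\tfrac58\,z^\top e^{-V}z .
$$

For $t<T_0$, the vector $z_{t,j}$ is independent of $V_{t,j}$. By (1),
$$
\mathbb E\operatorname{tr}e^{-V_{t+1,j}}\le(1-\tfrac58\lambda)\,\mathbb E\operatorname{tr}e^{-V_{t,j}} .
$$
Since $V_{1,j}=0$ and $T_0-1\ge\frac9{10}T_0$, it follows that $\mathbb E\operatorname{tr}e^{-V_{T_0,j}}\le De^{-9\lambda T_0/16}$. Markov's inequality now gives
$$
\mathbb P\big(\lambda_{\min}(V_{T_0,j})<\tfrac12\lambda T_0\big)\le De^{-\lambda T_0/16}\le D\Big(\frac\delta{2ND}\Big)^2\le\frac\delta{3N}.
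$$
Take a union bound over $j$, and note that $V_{t,j}$ is nondecreasing in $t$. ∎

### A.3 Proof of Proposition 4

Drop the indices $t,j$. The function $f(u)=\mathcal L(\theta+u)$ is concave. By Assumption 2(c) and $V\succ0$, it is strictly concave on the closed unit ball.

Let $u$ maximize $f$ on that ball. Moving from $u$ toward the origin cannot increase $f$, so
$$
\begin{aligned}
0\le\frac{d}{ds}f(su)\Big|_{s=1}
&=S^\top u-\sum_{\tau<t}\big[A'(\theta^\top z_\tau+u^\top z_\tau)-A'(\theta^\top z_\tau)\big]\,u^\top z_\tau\\
&\le\|S\|_{V^{-1}}\|u\|_V-\kappa\|u\|_V^2 .
\end{aligned} \tag{8}
$$
The last step uses Cauchy–Schwarz and Assumption 2(c) along the segment from $\theta$ to $\theta+u$.

Therefore $\|u\|_V\le\kappa^{-1}\|S\|_{V^{-1}}<\sqrt{\lambda_{\min}(V)}$, which forces $\|u\|<1$. So $u$ is a strict local maximizer of a concave function, and hence its unique global maximizer. That is, $\hat\theta=\theta+u$. ∎

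### A.4 Proof of Lemma 5

By Assumption 2(a), for each $v\in\mathbb R^D$ the process
$$
\exp\big(v^\top S_{t,j}/\sigma-\tfrac12\|v\|^2_{V_{t,j}}\big)
$$
is a nonnegative $(\mathcal F_t)$-supermartingale starting at one. By Tonelli's theorem, so is its average over $v\sim\mathcal N(0,I)$. Completing the square shows that this average equals
$$
\det(I+V_{t,j})^{-1/2}\exp\Big(\frac1{2\sigma^2}\|S_{t,j}\|^2_{(I+V_{t,j})^{-1}}\Big).
$$
Its maximum over $t\le T$ is $e^{m_j}$, so Ville's inequality (Lemma 7) gives the claim. ∎

### A.5 Proof of Lemma 6

For $z=z(X_t,k)$, Cauchy–Schwarz gives $|(\hat\theta_{t,j}-\theta_j)^\top z|\le b_{t,j}\|z\|_{V_{t,j}^{-1}}$. Since $b_{t,j}\le\xi$ and $0\le A''\le M_1$,
$$
0\le U_{t,j}(k)-\mu_j(X_t,k)\le M_1(\xi+b_{t,j})\|z\|_{V_{t,j}^{-1}}.
$$
By monotonicity of $F$, the reward of the best list is at most its score, and hence at most the score of $q_t$. By Assumption 2(d), the score of $q_t$ exceeds $r(X_t,q_t)$ by at most $M_1\bar c\sum_j(\xi+b_{t,j})w_{t,j}$. Summing over $t\ge T_0$, and charging $\bar R$ to each earlier round, proves the first claim.

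For the second, let $G_{t,j}=\log\det V_{t,j}$. By the hypothesis and AM–GM,
$$
D\log32\le G_{t,j}\le D\log(T/D)\qquad(T_0\le t\le T+1). \tag{9}
$$
We have $w_{t,j}^2\le1/32$, and $x\le(1+x)\log(1+x)$ for $x\ge0$. The identity $\det(V+zz^\top)=(1+\|z\|^2_{V^{-1}})\det V$ then gives
$$
w_{t,j}^2\le\rho\log(1+w_{t,j}^2)=\rho\,(G_{t+1,j}-G_{t,j}). \tag{10}
$$
Telescoping yields $\sum_{t,j}w_{t,j}^2\le\rho ND\log(T/(32D))$. At most $KT$ of the $w_{t,j}$ are nonzero, so Cauchy–Schwarz finishes the proof. ∎

### A.6 Proof of Corollary 2

Take the least integer $T_0$ meeting the lower bound in (2), and use $1/\lambda\le6N/(Kc_1)$. If this $T_0$ exceeds $T$, then $R_T\le\bar RT_0$ holds trivially.

Now consider clipped UCR. By Assumption 2(c), $A''\ge\kappa$ on $[-\|\theta_j\|-1,\|\theta_j\|+1]$. Thus $\bar A=A$ there, and the gradient of the likelihood at $\theta_j$ is still $S_{t,j}$.

If $V_{t,j}\succ0$, the clipped likelihood is strongly concave and has a unique maximizer $\theta_j+u$. Because $\bar A''\ge\kappa$ everywhere, (8) holds for this $u$ with $\bar A$ in place of $A$, whatever its norm. So the conclusion of Proposition 4 needs only $V_{t,j}\succ0$. The second entry of (2) was used only to verify the other hypothesis of that proposition. ∎

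## B. Technical Proofs for $d=1$

To lower the constant to $5$, we use the first inequality in (6) without passing to the worst case.

Put $a=\log(3/\delta)$. Lemma 5 gives $\mathbb E(m_j-a)_+\le e^{-a}=\delta/3$. By Markov's inequality, $\frac1N\sum_jm_j\le a+1$ with probability at least $1-\delta/3$. This event and (5) hold together with probability at least $1-\delta$, and we assume both.

Since $D=2$, we have $\log\det(I+V_{t,j})\le G_{t,j}+2\log\rho\le G_{t,j}+\frac1{16}$. Combine Proposition 4 with (6), (9) and (10). A left Riemann sum of an increasing function is at most its integral, so
$$
\begin{aligned}
\sum_{t=T_0}^Tb_{t,j}^2w_{t,j}^2
&\le\frac{\rho^2\sigma^2}{\kappa^2}\int_{2\log32}^{2\log(T/2)}\Big(v+\frac1{16}+2m_j\Big)dv\\
&=\frac{2\rho^2\sigma^2}{\kappa^2}\Big(\log\frac T{64}\Big)\Big(\log(16T)+\frac1{16}+2m_j\Big).
\end{aligned}
$$
Averaged over $j$, the product of the last two factors is at most
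$$
(\log T-4)\big(\log T+8+2\log(1/\delta)\big)\le(\ell+2)^2 .
$$
Cauchy–Schwarz over the at most $KT$ nonzero terms gives
$$
\sum_{t,j}b_{t,j}w_{t,j}\le\sqrt2\,\rho\,\frac\sigma\kappa\sqrt{NKT}\,(\ell+2).
$$
Lemma 6, (7) and $(\ell+2)(\ell-4)\le(\ell-1)^2$ give
$$
\xi\sum_{t,j}w_{t,j}\le\sqrt{12\rho}\,\frac\sigma\kappa\sqrt{NKT}\,(\ell-1).
$$
Finally, $\sqrt2\rho<1.46$, $\sqrt{12\rho}<3.52$, and $1.46(\ell+2)+3.52(\ell-1)<5\ell$. The first claim of Lemma 6 now yields (3). ∎

## C. Counterexamples to the Printed Statement

This appendix is not used in the proof. Throughout, $d=1$, $X_t\equiv1/2$, $c_x=1/4$, $A(s)=\log(1+e^s)$, $R_0=1$ and $\delta=1/2$.

**Under (4), the bound fails for every algorithm.** Take $K=2$, $N=64000$, $T=8000$ and $F(y)=(y_1+y_2)/2$, so that rewards lie in $[0,R_0]$. Let each outcome be the average of $n$ independent Bernoulli variables with the prescribed mean. This is an exponential family with scale $1/n$, as the model of Wang et al. allows, and $\sigma=1/(2\sqrt n)$.

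In instance $J$, let $\theta_J=(0,2\log3)$ and $\theta_j=0$ for $j\ne J$. Item $J$ has mean $3/4$ and all others have mean $1/2$. A list omitting $J$ therefore has regret $1/8$.

Run any algorithm in the environment where all parameters are zero. It displays at most $2T=N/4$ distinct items, so some $J$ is ever displayed with probability at most $1/4$. Until $J$ is displayed, the observations have the same law as in instance $J$. In that instance, then, $R_T=T/8=1000$ with probability at least $3/4$.

Here $c_1=1/4$, so the first requirement in (4) is below $320$. As $n\to\infty$, we have $\sigma\to0$ while $\kappa$, $M_1$ and $\bar c$ stay fixed. Thus $T_0=320$ satisfies (4) for large $n$, and the printed bound tends to $320<1000$. The same construction with $T=N/8$ shows that the additive term must grow at least linearly in $N$. Note also that $\Gamma_{11}=1/8<c_1$ in this example.

**Both entries of (4) need repair for UCR to be defined.** Keep $K=2$ and let $N\to\infty$. By the coupon collector problem, $O(N)$ random rounds leave some item unseen with probability tending to one. Its matrix $V_{T_0,j}$ is then zero. Since $\sigma$ can be arbitrarily small, the first entry must be of order at least $N\log N$.

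For the second entry, take $n=1$, $T=N^2$ and $\theta_j=(0,-\frac12\log N)$ for all $j$. Then $\kappa^{-2}=O(N)$, so repairing only the first entry would allow $T_0=O(N\log N)$. Each display succeeds with probability at most $N^{-1/4}$. With probability tending to one, item 1 has no success during initialization, and its maximum likelihood estimate is undefined.

**$R_0$ cannot replace $\bar R$.** Take $n=1$, $K=3$, $N=30$ and $F(y)=y_1+y_2+y_3$. Give three items mean $3/4$ and the others mean $1/4$. A random list has expected regret $1.35$. With $T_0=T\to\infty$, we get $R_T/T\to1.35$ in probability, whereas the printed bound is $T+o(T)$.

## D. Supporting Lemmas

**Lemma 7 (Ville, 1939).** *If $(Z_t)$ is a nonnegative supermartingale with $Z_1=1$, then $\mathbb P(\max_{t\le T}Z_t\ge x)\le1/x$ for every $x>0$.*

**Lemma 8 (Derivative of the matrix exponential).** *For a differentiable path of matrices $B(s)$,*
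$$
(e^{B})'=\int_0^1e^{aB}B'e^{(1-a)B}\,da .
$$

*Proof.* Integrating the derivative of $a\mapsto e^{aC}e^{(1-a)B}$ gives
$$
e^C-e^B=\int_0^1e^{aC}(C-B)e^{(1-a)B}\,da .
$$
Take $B=B(s)$ and $C=B(s+\eta)$, divide by $\eta$, and let $\eta\to0$. ∎

**Lemma 9.** *Under Assumption 1, if $K\ge2$ or $\mathbb EX_t=0$, then $\Gamma\succeq(c_1/6)I$.*

*Proof.* For uniform $k$, the coordinate $k/K-1/2$ has mean $1/(2K)$ and variance $(K^2-1)/(12K^2)$. For $v=(\alpha,\beta)$, the inequality $(x+y)^2\ge y^2/6-x^2/5$ gives
$$
v^\top\Gamma v=\frac{K^2-1}{12K^2}\alpha^2+\mathbb E\Big(\frac\alpha{2K}+\beta^\top X_t\Big)^2
\ge\frac{K^2-8/5}{12K^2}\alpha^2+\frac{c_1}6\|\beta\|^2 .
$$
When $K\ge2$, the coefficient of $\alpha^2$ is at least $1/(12K)\ge c_1/6$. When $K=1$ and $\mathbb EX_t=0$, we have $\Gamma=\operatorname{diag}(1/4,\mathbb E[X_tX_t^\top])\succeq(c_1/2)I$. ∎
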